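# Sharp worst-case correlation thresholds for unimodality of the Champagne cost function

Claude

*Autonomous unpublished manuscript*

## Abstract

Champagne localizes MEG and EEG sources by minimizing a non-convex empirical Bayesian cost whose prior treats different dipoles as independent. This paper asks how much correlation between dipoles the cost can absorb before a spurious local minimum appears for some lead-field and some interference. We work in the limit of a long recording with known interference covariance, and we exclude perfect inter-dipole correlation. For two dipoles with fixed, unknown orientations, the threshold is a correlation of exactly 17/25. Below it the cost is unimodal for every lead-field and every noise level. Above it, an open set of lead-fields has non-global local minima under suitable interference. We also find the exact threshold curve for two rotating MEG dipoles. For any number of dipoles, an explicit correlation index $\kappa$ guarantees unimodality when $\kappa<1/4$ and permits local minima when $\kappa>1/2$, and both constants are optimal. The same index equals the worst-case excess sensor-space error of a local minimum over the Wiener filter.

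## Introduction

In electromagnetic source imaging, measurements $B\in\mathbb R^{d_b\times d_t}$ from $d_b$ sensors at $d_t$ time points are modeled as

$$B=\sum_{i=1}^{d_s}L_iS_i+\mathcal E=LS+\mathcal E. \tag{1}$$

Here $S_i$ is the $d_c$-component dipole at voxel $i$, $L_i$ is its lead-field, and $\mathcal E$ is noise plus interference with covariance $\Sigma_\varepsilon\succ0$. The Champagne method of Wipf et al. (2010) gives each voxel a prior covariance $\Gamma_i\succeq0$ and collects these in a block-diagonal matrix $\Gamma$. It then minimizes

$$\mathcal L(\Gamma)=\operatorname{tr}(C_b\Sigma_b^{-1})+\log|\Sigma_b|,\qquad \Sigma_b=\Sigma_\varepsilon+L\Gamma L^T, \tag{2}$$

where $C_b=BB^T/d_t$. The source estimate is $\hat S=\Gamma L^T\Sigma_b^{-1}B$.

Wipf et al. distinguish correlations within a dipole from correlations between dipoles. The second part of their Theorem 1 states that the former alone create no local minima. They note that the latter can, but leave open how strong the correlation must be. The question matters because correlated sources, such as the two auditory cortices, are the main motivation for the method. Since lead-fields can be arbitrarily coherent, one might expect any nonzero correlation to cause trouble for some of them. This turns out to be false.

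Earlier guarantees cover other regimes. The cost is unimodal if the model fits $C_b$ exactly (Wipf and Nagarajan, 2007). In the noiseless limit, conditions excluding bad solutions are known for orthogonal sources (Wipf and Rao, 2007), and for more general sources under this and related costs (Wipf et al., 2015; Wipf, 2023). With noise, Khanna and Murthy (2022) prove support recovery for independent sources. Pote and Rao (2020, 2022) interpret the fit to correlated sources as a Kullback–Leibler projection and study two sources at known locations. For general linear covariance models, Zwiernik et al. (2017) use the convexity of Eq. (2) on the region $\Sigma_b\prec2C_b$. We use the same Hessian, but allow stationary points outside that region. To our knowledge, no sharp correlation threshold valid at all noise levels has been given.

The Modeling assumptions section defines the setting and a correlation index. The Conditions for unimodality section gives the thresholds. The Reconstruction error at local minima section bounds the damage that stronger correlations can do, and two worked examples follow. The proofs are in the appendices.

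## Modeling assumptions

Let $C_{ij}=S_iS_j^T/d_t$. For each active dipole write $C_{ii}=O_iO_i^T$, where $O_i$ has full column rank. A dipole with fixed orientation has a single such column. With $+$ denoting the pseudoinverse, define

$$P_{ij}=O_i^+C_{ij}O_j^{+T},\qquad \Phi_i=L_iO_i .$$

The block matrix $P$ has size $n=\sum_i\operatorname{rank}C_{ii}$ and identity diagonal blocks, so it records only inter-dipole correlation. We assume throughout that $P\succ0$. Intra-dipole correlations are unrestricted. The matrix $\Phi$ has the $\Phi_i$ as its block columns.

Unless stated otherwise, we assume $\mathcal E\mathcal E^T/d_t=\Sigma_\varepsilon$ and $S\mathcal E^T=0$. This is the limit of a long recording with correctly learned interference, and it gives

$$C_b=\Sigma_\varepsilon+\Phi P\Phi^T. \tag{3}$$

A point $\Gamma$ is *stationary* if no feasible direction has a negative derivative. Every local minimum is stationary. The cost is *unimodal* if all stationary points have the same $\Sigma_b$, in which case all are global minima.

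We call the sources *safe* if the cost is unimodal for all $d_b$, $d_s$, $L$ and $\Sigma_\varepsilon\succ0$. We call them *unsafe* if, for some $d_b$, $d_s$ and $\Sigma_\varepsilon\succ0$, a nonempty open set of lead-fields gives a non-global local minimum. An open set contains lead-fields of maximal spark, so a spark assumption cannot remove such minima.

Let $\mathcal D$ be the set of positive definite block-diagonal matrices partitioned like $P$. The correlation index is

$$\kappa=\frac14\min_{G\in\mathcal D}\left[\operatorname{tr}(P^{-1}G)+\operatorname{tr}(G^{-1}P)-2n\right]. \tag{4}$$

Thus $2\kappa$ is the smallest Jeffreys (symmetrized Kullback–Leibler) divergence between $N(0,P)$ and a Gaussian model with independent dipoles. With $V_i=(P^{-1})_{ii}$, the problem separates into the convex terms $\operatorname{tr}(V_iG_i+G_i^{-1})$. The minimizer is therefore $G_i^*=V_i^{-1/2}$, and

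$$\kappa=\frac12\Big(\sum_i\operatorname{tr}V_i^{1/2}-n\Big)=\frac12\sum_{i,k}\Big(\frac1{\sqrt{1-\rho_{ik}^2}}-1\Big), \tag{5}$$

where the $\rho_{ik}$ are the canonical correlations between dipole $i$ and all the other dipoles together.

## Conditions for unimodality

We begin with two active dipoles and $\operatorname{rank}C_{12}\le2$. The rank condition is automatic in the usual MEG model, where $d_c=2$, and whenever one orientation is fixed. Let $1>\rho_1\ge\rho_2\ge0$ be the two leading singular values of $P_{12}$, with $\rho_2=0$ if there is only one. Define the continuous increasing function

$$h(\rho)=\begin{cases}\dfrac{4\rho^2}{1-\rho^2},&0\le\rho\le\sqrt5-2,\\[2ex] 2\sqrt{\dfrac2{1-\rho}}-3,&\sqrt5-2\le\rho<1.\end{cases} \tag{6}$$

**Theorem 1.** *Assume Eq. (3) with two active dipoles, $P\succ0$ and $\operatorname{rank}C_{12}\le2$.*

1) *If $h(\rho_1)+h(\rho_2)<2$, the sources are safe.*

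2) *If $h(\rho_1)+h(\rho_2)>2$, the sources are unsafe.*

For fixed orientations, $\rho_2=0$ and $\rho_1$ is the absolute correlation of the two time courses. The threshold is then

$$\rho_1=17/25=0.68.$$

For rotating dipoles with $\rho_1=\rho_2$ it falls to $1/2$. The case of equality is not decided here.

For any number of dipoles, $\kappa$ locates the transition to within a factor of two.

**Theorem 2.** *Assume Eq. (3) with $P\succ0$.*

1) *If $\kappa<1/4$, the sources are safe.*

2) *If $\kappa>1/2$, the sources are unsafe.*

3) *There are unsafe sources with $\kappa$ arbitrarily close to $1/4$, and safe sources with $\kappa$ arbitrarily close to $1/2$.*

Both theorems are proved in Appendix C. Their first parts rest on a strict inequality that is continuous in $C_b$ (Lemma 2). For given $L$ and $\Sigma_\varepsilon$, unimodality therefore also holds for every sample covariance sufficiently close to Eq. (3).

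The local minima arise from a symmetry. In coordinates where $C_b=I$, put $Y=2\Sigma_b^{-1}-I$. For a feasible $\Sigma_b$, stationarity depends only on $Y^2$ and $\operatorname{tr}Y$. If $Y$ has eigenvalues $z$ and $-z$, exchanging them changes neither quantity and so produces a second candidate solution. The threshold in Theorem 1 is the correlation at which such a pair first becomes possible.

### Constraints on Γ

Wipf et al. also consider diagonal blocks ($\mathrm{CHAMP_D}$) and scalar blocks $\Gamma_i=\gamma_iI$ ($\mathrm{CHAMP_S}$). They remark that costs of this type can suffer from intra-dipole correlation. We can say exactly where this begins.

**Corollary 1.** *Assume Eq. (3) with a single active dipole, $d_c=2$ and $C_{11}\succ0$. For all $L$ and $\Sigma_\varepsilon$:*

1) *The $\mathrm{CHAMP_D}$ cost is unimodal if the two components have absolute correlation below $17/25$.*

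2) *The $\mathrm{CHAMP_S}$ cost is unimodal if the condition number of $C_{11}$ is below $21/4$.*

*Above either threshold, the corresponding cost has a non-global local minimum for some $L$ and $\Sigma_\varepsilon$.*

With unrestricted blocks a single dipole has $\kappa=0$ and is always safe.

## Reconstruction error at local minima

Correlations above these thresholds are of practical interest, so we next ask how poor a local minimum can be. We measure the error of the reconstructed field in noise units:

$$R=d_t^{-1}\big\|\Sigma_\varepsilon^{-1/2}L(\hat S-S)\big\|_F^2 .$$

Using the raw data $B$ in place of $L\hat S$ gives error $d_b$. The Wiener filter, which knows all locations, orientations and correlations, gives $R^*=\operatorname{tr}(C_b^{-1}\Phi P\Phi^T)\le n$.

**Theorem 3.** *Let $P\succ0$.*

1) *Under the long-recording assumption, for all $L$ and $\Sigma_\varepsilon$, every stationary point satisfies $R\le R^*+\kappa$.*

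2) *Under the same assumption, for every $P$, the supremum of $R-R^*$ over dimensions, lead-fields, interference covariances and local minima equals $\kappa$.*

3) *Without that assumption, suppose only that $\mathcal E\mathcal E^T/d_t\preceq\theta^2\Sigma_\varepsilon$ with $0\le\theta<1$. Then every stationary point satisfies*

$$R\le\Big(\frac{1+\theta}{1-\theta}\Big)^2(n+\kappa).$$

The proof is in Appendix D. The excess error $\kappa$ does not depend on the number of voxels, the coherence of the lead-field or the signal strength. The theorem concerns the field at the sensors. Localization requires further assumptions on $L$.

## Worked examples

### Two minima with three sensors

Take $d_c=1$, two dipoles of unit variance and correlation $\rho$, and the limiting interference $\Sigma_\varepsilon=\operatorname{diag}(0,0,1/2)$. Let the two active and four inactive lead-field columns be

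$$\Big(\sqrt{\tfrac{11}{12(1+\rho)}},\ \pm\sqrt{\tfrac1{8(1-\rho)}},\ 0\Big)^T\qquad\text{and}\qquad\big(1,\pm1,\pm1/\sqrt2\big)^T .$$

Then $C_b=\operatorname{diag}(11/6,1/4,1/2)$.

If only inactive voxels are used, $\Sigma_b$ has diagonal $(g,g,(1+g)/2)$. Let $\delta$ be the determinant of its lower $2\times2$ block, and let $v=|\Sigma_b|/\delta\le g$. Block inversion gives

$$\mathcal L\ge\frac{11}{6v}+\log v+\frac{1+5g}{8\delta}+\log\delta\ \ge\ \frac{11}{6v}+\log v+1+\log\frac{1+5v}8 .$$

The right side is uniquely minimized at $v=1$. That value is attained by exactly two feasible covariances, which have unit diagonal, $(2,3)$ entry $\pm1/2$, and zeros elsewhere.

At both, the gradient with respect to $\Sigma_b$ is $\operatorname{diag}(-5/6,2/3,1/3)$. The derivative in each true voxel is therefore positive when $\rho>49/61$. For such $\rho$ the cost has two separate local minima, and both prune the true dipoles.

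### Strongly correlated sources

Wipf et al. simulate three dipoles at correlation $0.95$ with 275 sensors. For fixed orientations and pairwise correlation $0.95$, Eq. (5) gives $\kappa\approx4.0$. These sources are unsafe. Nevertheless, in the long-recording limit every local minimum has $R<7.1$, compared with 275 for the raw data.

## Conclusion

In the long-recording limit, the Champagne cost remains unimodal under substantial inter-dipole correlation, whatever the lead-field and interference. For two MEG dipoles the boundary is explicit. In general, one index controls both the onset of local minima and their excess error.

The thresholds are worst-case statements. Our counterexamples are not derived from a head model, and a particular sensor array may tolerate more correlation. The results also concern the cost function alone, and make no claim about the convergence of a particular update rule.

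## Appendix A. A criterion for unimodality

Write $\ell(\Sigma)=\operatorname{tr}(C_b\Sigma^{-1})+\log|\Sigma|$, and let $\mathcal F$ be the set of feasible $\Sigma_b$. This set is convex. It is also closed, since a finite sum of closed cones of positive semidefinite matrices is closed. A point $\Gamma$ is stationary exactly when $\Sigma_b$ is stationary for $\ell$ on $\mathcal F$.

By an invertible change of sensor coordinates we may take $C_b=I$. Put $Y=2\Sigma^{-1}-I$. The gradient $Q$ of $\ell$ satisfies

$$Q=\tfrac14(I-Y^2),\qquad \operatorname{tr}(Q\Sigma)=\tfrac12\operatorname{tr}(I-Y). \tag{7}$$

Work in an eigenbasis of $Y$, with eigenvalues $y_j$, of which $y_1$ is the smallest. For a symmetric direction $\Delta$, let $W=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. The first two derivatives along $\Delta$ are

$$\ell'[\Delta]=\tfrac12\sum_j(1-y_j)W_{jj},\qquad \ell''[\Delta]=\sum_jy_jW_{jj}^2+\sum_{j<k}(y_j+y_k)W_{jk}^2. \tag{8}$$

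Throughout the appendices, $f(x)=x+1/x-2=(1-x)^2/x$.

**Lemma 1.** *(a) Let $\Sigma$ be stationary, and let $\Sigma_k\ne\Sigma$ converge to it in $\mathcal F$. Suppose that $\ell(\Sigma_k)\le\ell(\Sigma)$ for all $k$, or that all $\Sigma_k$ are stationary. Then every limit point $\Delta$ of $(\Sigma_k-\Sigma)/\|\Sigma_k-\Sigma\|$ has $\ell'[\Delta]=0$ and $\ell''[\Delta]\le0$.*

*(b) Suppose $y_j>0$ for $j\ge2$. Suppose also that either $y_1\ge0$, or $y_1=-\eta<0$ and*

$$F:=\sum_{j\ge2}f(y_j)<\frac{(1+\eta)^2}{\eta}. \tag{9}$$

*Then $\sum_jy_j\delta_j^2>0$ for every nonzero vector $\delta$ with $\sum_j(1-y_j)\delta_j=0$.*

**Proof.** (a) Stationarity gives $\operatorname{tr}Q(\Sigma_k-\Sigma)\ge0$. In the first case, expand $\ell(\Sigma_k)$ to second order. In the second case, expand the gradient in $\operatorname{tr}\nabla\ell(\Sigma_k)(\Sigma_k-\Sigma)\le0$ to first order.

(b) For $y_1\ge0$ the form can vanish only when $y_1=0$ and $\delta$ lies on the first axis, which the constraint excludes. For $y_1=-\eta$, the constraint and Cauchy–Schwarz give $(1+\eta)^2\delta_1^2\le F\sum_{j\ge2}y_j\delta_j^2$. The last sum is positive, so Eq. (9) gives the claim. ■

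For positive definite $A$ and $C$, list the eigenvalues of $C^{-1}A$ together with two extra copies of 1, in the order $\sigma_1\ge\sigma_2\ge\cdots$. Define

$$\psi(A,C)=\sum_jf(\sigma_j)+(1-1/\sigma_1)+(1-1/\sigma_2). \tag{10}$$

**Lemma 2.** *Let $C_b\succ0$, and let $\mathcal F$ be any closed convex set of matrices $\Sigma\succeq\Sigma_\varepsilon\succ0$. If $\psi(\Sigma_0,C_b)<2$ for some $\Sigma_0\in\mathcal F$, then $\ell$ has exactly one stationary point on $\mathcal F$.*

**Proof.** Take $C_b=I$, let $\Sigma$ be stationary, and diagonalize $Y$. Extend $Y$ and $\Sigma_0$ by a $2\times2$ identity block. This does not affect the stationarity inequality $\operatorname{tr}Q(\Sigma_0-\Sigma)\ge0$. With $c_j=1/(\Sigma_0)_{jj}$, Eq. (7) turns that inequality into

$$\sum_j\frac{(y_j-c_j)^2}{c_j}\le M:=\sum_jf(c_j). \tag{11}$$

We have $c_j\le(\Sigma_0^{-1})_{jj}$. Also, any two diagonal entries of $\Sigma_0^{-1}$ sum to at least $1/\sigma_1+1/\sigma_2$. Hence, for $j\ne k$,

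$$M-c_j-c_k=\operatorname{tr}(\Sigma_0-2I)+\sum_{l\ne j,k}c_l\le\psi(\Sigma_0,I)-2<0. \tag{12}$$

*Off-diagonal curvature.* By Cauchy–Schwarz and Eqs. (11) and (12),

$$y_j+y_k\ge c_j+c_k-\sqrt{M(c_j+c_k)}>0\qquad(j\ne k). \tag{13}$$

In particular, $y_j>0$ for $j\ge2$.

*Diagonal curvature.* Suppose $y_1=-\eta<0$. We verify Eq. (9). Put $\mu=\min_{j\ge2}c_j$ and $r^2=\sum_{j\ge2}f(c_j)$. The two added coordinates give $\mu\le1$ and, by Eq. (12), $r^2<2-f(c_1)$. Eq. (12) also gives $M<c_1+\mu$, so

$$\sum_{j\ge2}\frac{(y_j-c_j)^2}{c_j}<\mu-2\eta-\frac{\eta^2}{c_1}=:\mu w^2,\qquad 0<w<1. \tag{14}$$

It follows that $y_j\ge c_j(1-w)\ge\mu(1-w)$ for $j\ge2$. Now sum the identity

$$f(y)=f(c)+\Big(1+\frac1c\Big)\frac{c-1}{\sqrt c}\,\frac{y-c}{\sqrt c}+\frac1{cy}\,\frac{(y-c)^2}{c}$$

over $j\ge2$. With $v=\mu^{-1/2}\ge1$, Cauchy–Schwarz gives

$$F\le r^2+2rwv+\frac{v^2w^2}{1-w}.$$

Put $a=1+w+1/(1+w)\ge2$. By the definition of $w$,

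$$\frac{v^2w^2}{1-w}=\frac{2v^2}{1-w^2}-av^2=\frac1\eta-\frac1{2c_1+\eta}-av^2 .$$

Since $rw<\sqrt2<a$, the expression $2rwv-av^2$ decreases for $v\ge1$. It is therefore at most $2\sqrt2\,w-a$. This increases with $w$, and so is at most $2\sqrt2-5/2<1/3$. Consequently

$$F<\frac{(1+\eta)^2}{\eta}+\frac13-\Big[\eta+f(c_1)+\frac1{2c_1+\eta}\Big].$$

If $c_1\le1/2$, the bracket is at least $f(c_1)\ge1/2$. Otherwise it is at least $f(c_1)+1/(2c_1)\ge\sqrt6-2$. Both bounds exceed $1/3$, which proves Eq. (9).

*Uniqueness.* By Eqs. (8) and (13) and Lemma 1(b), $\ell''[\Delta]>0$ whenever $\Delta\ne0$ and $\ell'[\Delta]=0$. By Lemma 1(a), every stationary point is an isolated stationary point and a strict local minimum. We finish with a connectedness argument in the spirit of Mäkeläinen et al. (1981).

On $\mathcal F$ the gradient is Lipschitz and sublevel sets are compact. For a small fixed step, the projected gradient map $T$ is continuous, fixes exactly the stationary points, and satisfies

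$$\ell(T\Sigma)\le\ell(\Sigma)-c\|T\Sigma-\Sigma\|^2$$

for some $c>0$. Each orbit is thus bounded with steps tending to zero. Its cluster points form a connected set of stationary points, so it converges.

Each stationary point $\Sigma^*$ attracts a neighborhood. To see this, take a closed ball in which $\Sigma^*$ is the only stationary point and the only minimizer. For small $\delta$, the feasible points of this ball with $\ell<\ell(\Sigma^*)+\delta$ form a $T$-invariant neighborhood. The basins of attraction are therefore disjoint, nonempty, relatively open sets that cover the connected set $\mathcal F$. There is exactly one. ■

**Lemma 3.** *If $\psi(G,P)<2$ for some $G\in\mathcal D$, the sources are safe.*

**Proof.** Setting $\Gamma_i=O_iG_iO_i^T$ on active voxels gives the feasible point $\Sigma_0=\Sigma_\varepsilon+\Phi G\Phi^T$. The pair of quadratic forms $(\Sigma_0,C_b)$ is the restriction of $(G\oplus\Sigma_\varepsilon,\ P\oplus\Sigma_\varepsilon)$ to the subspace $\{(\Phi^Tx,x)\}$. The generalized eigenvalues of the larger pair are those of $P^{-1}G$, together with ones.

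By Courant–Fischer, restriction cannot increase the $k$-th largest eigenvalue or decrease the $k$-th smallest. Since $f$ decreases on $(0,1]$ and increases on $[1,\infty)$, we obtain $\psi(\Sigma_0,C_b)\le\psi(G,P)$. Lemma 2 applies. ■

## Appendix B. Constructing local minima

Take $n$ noiseless sensors and $p\ge0$ noisy ones, with

$$\Phi=\begin{bmatrix}P^{-1/2}\\0\end{bmatrix},\qquad N=0_n\oplus I_p .$$

For now the interference covariance is the singular matrix $N$, so $C_b=I$. Given a symmetric $Y\succ-I$, put $\Sigma_Y=2(I+Y)^{-1}$ and $H=\Sigma_Y-N$. If $\|YN\|\le1$ in operator norm, then $N\Sigma_Y^{-1}N\preceq N$, and hence $H\succeq0$. By Eq. (7),

$$\omega(Y):=-4\operatorname{tr}(QH)=2\operatorname{tr}(Y-I)+\operatorname{tr}N(I-Y^2). \tag{15}$$

Appending a noisy sensor on which $Y$ equals $y$ lowers $\omega$ by $(1-y)^2$.

We use a standard decomposition (see Sturm and Zhang, 2003). If $A\succeq0$ and $\operatorname{tr}(QA)=0$, then $A$ is a finite sum of terms $uu^T$ with $u\in\operatorname{range}A$ and $u^TQu=0$. Indeed, the traceless matrix $A^{1/2}QA^{1/2}$ has zero diagonal in some orthonormal basis, and $A^{1/2}$ maps that basis to the required vectors. We call these vectors *decoys*.

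A list of decoys defines a lead-field as follows. Active voxels satisfy $L_iO_i=\Phi_i$. Each decoy is the first column of an inactive voxel. Each remaining orthogonal direction in each voxel is mapped to a new noisy sensor of its own, on which $Y=1$ and hence $Q=H=0$. Every $L_i$ then has full column rank, and for all $\Gamma$,

$$\operatorname{tr}(QL\Gamma L^T)=\sum_{i\text{ active}}\operatorname{tr}\big(\Phi_i^TQ\Phi_i\,O_i^+\Gamma_iO_i^{+T}\big). \tag{16}$$

**Lemma 4.** *Suppose $Y\succeq0$ has a two-dimensional kernel, $\|YN\|\le1$, and $\Phi_i^T(I-Y^2)\Phi_i\succeq0$ for each active $i$. If*

$$0<\omega(Y)<4-\sum_{y_j>0}f(y_j), \tag{17}$$

*then the sources are unsafe.*

**Proof.** *Two points with the same gradient.* Replace $Y$ by $\lambda Y$ with $\lambda$ slightly below 1. Eq. (17) persists, and now $\|YN\|<1$ and $\Phi_i^TQ\Phi_i\succ0$.

Choose an orthonormal basis $e_1,e_2$ of the kernel with $e_1^TNe_2=0$. Since $He_k=2e_k-Ne_k$, we have $\|YHe_k\|<1\le\|He_k\|$. Therefore $(He_k)^TQ(He_k)>0$.

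For small $z>0$, set

$$Y_\pm=Y\pm z(e_1e_1^T-e_2e_2^T).$$

These matrices have the same square and the same spectrum. The covariances $\Sigma_\pm=\Sigma_{Y_\pm}$ thus share their gradient $Q$, their value of $\omega$, and their cost. Take $z$ below 1 and below all positive eigenvalues of $Y$, and small enough to preserve the strict inequalities above.

Append $m$ noisy sensors with $y=1-\sqrt{\omega/m}$. This makes $\omega$ zero, and their total contribution to $\sum f$ tends to the old $\omega$ as $m\to\infty$. By Eq. (17), for small $z$ and large $m$ the eigenvalues other than $\pm z$ exceed $z$ and have $\sum f(y_j)<4$. Since $f(z)+4=(1+z)^2/z$, Eq. (9) holds with $\eta=z$.

*Making both points feasible.* For either sign, $H=\Sigma_\pm-N$ satisfies $H\succeq0$, $\operatorname{tr}(QH)=0$ and $e_1^THe_2=0$. Put

$$v_k=\frac{He_k}{\sqrt{e_k^THe_k}},\qquad q_k=v_k^TQv_k>0,\qquad H'=H-v_1v_1^T-v_2v_2^T .$$

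The Schur complement $H'$ is positive semidefinite and annihilates $e_1$ and $e_2$. Hence $H$ is the sum of the positive semidefinite matrices

$$A_k=v_kv_k^T+\frac{q_k}{q_1+q_2}H',\qquad k=1,2,$$

which satisfy $\operatorname{tr}(QA_k)=0$, $A_1e_2=0$ and $A_2e_1=0$. Decompose these matrices into decoys, for both signs, and build the lead-field. Both $\Sigma_\pm$ are then feasible, and Eq. (16) shows that both are stationary.

*Strict minimality.* Each decoy is orthogonal to $e_1$ or to $e_2$, so only active voxels affect $e_1^T\Sigma e_2$. Since $\Phi_i^TQ\Phi_i\succ0$, Eq. (16) gives a constant $c$ such that

$$|e_1^T(\Sigma-\Sigma_\pm)e_2|\le c\operatorname{tr}Q(\Sigma-\Sigma_\pm)\qquad\text{for all }\Sigma\in\mathcal F .$$

If $\Sigma_\pm$ were not a strict local minimum, Lemma 1(a) would give $\Delta\ne0$ with $\ell'[\Delta]=0$ and $\ell''[\Delta]\le0$. The displayed bound forces $e_1^T\Delta e_2=0$, that is, $W_{12}=0$. All other off-diagonal coefficients in Eq. (8) are positive, so Lemma 1(b) gives $\ell''[\Delta]>0$. This is a contradiction.

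*Breaking the tie.* Set $\Sigma_\varepsilon=N+\epsilon U$, where $U=I+e_1e_1^T$, so that $C_b=I+\epsilon U$. As a function of $\Sigma=N+L\Gamma L^T$, the new cost near $\Sigma_\pm$ is

$$\ell(\Sigma)+\epsilon\operatorname{tr}U\big(\Sigma^{-1}+\nabla\ell(\Sigma)\big)+O(\epsilon^2).$$

Its minimizers over small closed balls about $\Sigma_\pm$ converge to the centers as $\epsilon\to0$, so they are local minima. The two minimum values differ by

$$\epsilon\operatorname{tr}U(\Sigma_+^{-1}-\Sigma_-^{-1})+o(\epsilon)=\epsilon z+o(\epsilon).$$

One of the minima is therefore not global.

Fix such an $\epsilon$. Each ball has a compact preimage in $\Gamma$, because every $L_i$ has full column rank. The cost on the relative boundary of each preimage strictly exceeds its minimum inside, and the two minima differ. These inequalities survive small changes of $L$, which gives an open set of lead-fields. ■

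## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Rotate $O_1$ and $O_2$ using the singular value decomposition of $P_{12}$. Then $P$ is a direct sum of ones and of at most two $2\times2$ correlation matrices, with correlations $\rho_k$. For a correlation $\rho$, put

$$q=\frac{1+\rho}{1-\rho},\qquad y=\min\big(q,\sqrt{1+q}\big),\qquad \alpha=\frac{y^2-1}{q}\in[0,1].$$

The two branches of $y$ meet at $\rho=\sqrt5-2$. Substitution in each branch gives

$$h(\rho)=f(q/y)+f(1/y)+(1-y/q)=2y-2-\alpha. \tag{18}$$

For Property 1, take $G=((1+\rho_k)/y_k)I$ on pair $k$, and $G=I$ elsewhere. On that pair, $P^{-1}G$ has eigenvalues $q_k/y_k\ge1$ and $1/y_k\le1$. Thus $\psi(G,P)=h(\rho_1)+h(\rho_2)$, and Lemma 3 applies.

For Property 2, choose $0\le\rho_k'\le\rho_k$ such that $s=h(\rho_1')+h(\rho_2')$ lies in $(2,3)$. Compute $q_k,y_k,\alpha_k$ from $\rho'_k$. Let $a_k,b_k$ be the unit eigenvectors of $P$ on pair $k$, with eigenvalues $1+\rho_k$ and $1-\rho_k$. Take two noisy sensors with unit vectors $n_1,n_2$, and set

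$$e_k=\sqrt{\alpha_k}\,b_k+\sqrt{1-\alpha_k}\,n_k,\qquad Y=I+\sum_{k=1}^2\big[(y_k-1)a_ka_k^T-e_ke_k^T\big].$$

If $\rho_2=0$, then $y_2=1$ and $\alpha_2=0$, so $a_2$ and $b_2$ are not needed.

This $Y$ is positive semidefinite with a two-dimensional kernel, and $\|YN\|\le1$. The columns of $\Phi$ for pair $k$ are

$$\phi=\frac{a_k}{\sqrt{2(1+\rho_k)}}\pm\frac{b_k}{\sqrt{2(1-\rho_k)}} .$$

Each $\Phi_i^T(I-Y^2)\Phi_i$ is diagonal. Its entries are zero on unpaired components, and on pair $k$ they are

$$\frac{\alpha_k}{2}\Big(\frac1{1-\rho_k}-\frac{q_k}{1+\rho_k}\Big)\ge0 .$$

By Eqs. (15) and (18),

$$\omega=\sum_k(2y_k-3-\alpha_k)=s-2,\qquad f(y_1)+f(y_2)\le s.$$

Since $2<s<3$, Eq. (17) holds, and Lemma 4 applies. ■

**Proof of Theorem 2.** The inequality $(\sigma-2)^2\ge0$ gives $1-1/\sigma\le(1+f(\sigma))/3$. At $G^*$ we have $\sum_jf(\sigma_j)=4\kappa$. Hence $\psi(G^*,P)\le(16\kappa+2)/3$, and Property 1 follows from Lemma 3.

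For Property 2, put $Y^*=P^{1/2}(G^*)^{-1}P^{1/2}$ on the noiseless sensors. Since $P_{ii}=I$ and $(G_i^*)^{-2}=V_i=\Phi_i^T\Phi_i$,

$$\Phi_i^T(I-Y^{*2})\Phi_i=0,\qquad \operatorname{tr}(Y^*-I)=2\kappa,\qquad \operatorname{tr}f(Y^*)=4\kappa. \tag{19}$$

Choose $t\in(0,1]$ with $s=4\kappa t\in(2,3)$. Take two noisy sensors and set

$$Y=\big((1-t)I+tY^*\big)\oplus0_2 .$$

Convexity of the square gives $\Phi_i^T(I-Y^2)\Phi_i\succeq0$, and convexity of $f$ gives $\sum_{y_j>0}f(y_j)\le s$. Also $YN=0$ and $\omega=s-2$. Lemma 4 applies.

For Property 3, take $n$ dipoles with fixed orientations. Let $\Pi$ be the rank-two projector with entries $\Pi_{jk}=(2/n)\cos(2\pi(j-k)/n)$. Fix $q\in(2,4)$, and let $P^{-1}$ be proportional to $I+(q-1)\Pi$, scaled so that $P$ has unit diagonal. A scalar $G$ in Eq. (4) shows that $\kappa\le f(q)/2$, which tends to $1/4$ as $q\downarrow2$.

Take $p=0$ and $Y=y(I-\Pi)$, with $y^2=1+2q/(n-2)$. Then $\Phi_i^T(I-Y^2)\Phi_i$ is proportional to $(1-y^2)(n-2)+2q=0$. As $n\to\infty$, we have $\omega\to2q-4$ and $(n-2)f(y)\to0$. By Lemma 4, these sources are unsafe for large $n$.

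Finally, fix $\kappa<1/2$. Take $m$ mutually uncorrelated pairs of fixed-orientation dipoles, with the within-pair correlation $\rho$ chosen to give this $\kappa$. As $m\to\infty$, we have $\rho\to0$, so the largest eigenvalue $\sqrt{(1+\rho)/(1-\rho)}$ of $P^{-1}G^*$ tends to 1. Hence $\psi(G^*,P)\to4\kappa<2$, and the sources are safe for large $m$. ■

**Proof of Corollary 1.** $\mathrm{CHAMP_D}$ is the model with $d_c=1$ applied to individual columns, so Theorem 1 gives unimodality. For the converse, use the construction with $d_c=1$. Place its two active columns in one voxel and give each decoy a zero second column.

For $\mathrm{CHAMP_S}$, rotate the dipole coordinates so that $C_{11}$ has equal diagonal entries. Its condition number is then $(1+\rho)/(1-\rho)$, which equals $21/4$ at $\rho=17/25$. The matrix $G$ used for Theorem 1 is scalar, so Lemma 3 still applies. In the converse construction, $\Sigma_\pm$ use only decoys. They remain feasible, and hence remain strict local minima, in the smaller model. The tie is broken as before. ■

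## Appendix D. Proof of Theorem 3

Write $G=G^*$. Because the feasible $\Gamma$ form a cone, the gradient $Q$ at a stationary point satisfies

$$\operatorname{tr}Q(\Sigma_b-\Sigma_\varepsilon)=0,\qquad \operatorname{tr}(Q\Phi G\Phi^T)\ge0. \tag{20}$$

Expanding Eq. (4) also gives

$$\kappa=\tfrac14\big\|P^{-1/2}(P-G)G^{-1/2}\big\|_F^2. \tag{21}$$

*Property 1.* Let $D=\Sigma_b^{-1}-C_b^{-1}$. Since $L(\hat S-S)=\mathcal E-\Sigma_\varepsilon\Sigma_b^{-1}B$, expansion gives

$$R-R^*=\operatorname{tr}(\Sigma_\varepsilon DC_bD). \tag{22}$$

Take $C_b=I$, so that $Q=-D-D^2$ and $\operatorname{tr}(Q\Sigma_b)=-\operatorname{tr}D$. The equality in Eq. (20) becomes $R-R^*=\operatorname{tr}(\Phi P\Phi^TD)$. Add the inequality in Eq. (20) and complete the square:

$$R-R^*\le\operatorname{tr}\big(\Phi(P-G)\Phi^TD\big)-\|D\Phi G^{1/2}\|_F^2\le\tfrac14\|\Phi(P-G)G^{-1/2}\|_F^2 .$$

Now $\Phi P\Phi^T\preceq I$ implies $\Phi^T\Phi\preceq P^{-1}$. By Eq. (21), the right side is at most $\kappa$.

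*Property 2.* In the setting of Appendix B, take $p>4\kappa$ and

$$Y=Y^*\oplus\big(1-\sqrt{4\kappa/p}\big)I_p .$$

Then $H\succeq0$, and Eq. (19) gives $\omega=0$. Decompose $H$ into decoys and build the lead-field. By Eqs. (16) and (19), $\Sigma_Y$ is stationary. Since $Y\succ0$, Eq. (8) shows that it is a strict local minimum.

At this point, Eq. (22) equals $\tfrac14\operatorname{tr}N(Y-I)^2=\kappa$. With $\Sigma_\varepsilon=N+\epsilon I$, there are local minima converging to $\Sigma_Y$ as $\epsilon\to0$. Their excess errors tend to $\kappa$.

*Property 3.* Take $\Sigma_\varepsilon=I$, and divide $B$, $S$ and $\mathcal E$ by $\sqrt{d_t}$. Put $X=\Sigma_b^{-1}\preceq I$. For any $A\succeq0$,

$$\operatorname{tr}(QA)=\operatorname{tr}(AX)-\|A^{1/2}XB\|_F^2,\qquad \|A^{1/2}X\mathcal E\|_F\le\theta\sqrt{\operatorname{tr}(AX)}. \tag{23}$$

First take $A=\Phi G\Phi^T$, and put $K=\Phi^TX\Phi/(1+\theta)^2$. Eqs. (20) and (23) and the triangle inequality give $\operatorname{tr}(GKPK)\le\operatorname{tr}(GK)$. With $J=K-P^{-1}$, this implies

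$$\operatorname{tr}(PK)-n\le\operatorname{tr}\big((P-G)J\big)-\|P^{1/2}JG^{1/2}\|_F^2\le\kappa .$$

Next take $A=\Sigma_b-I$, and put $a=\|XLS\|_F$ and $b=\|A^{1/2}XLS\|_F$. Then

$$a^2+b^2=(1+\theta)^2\operatorname{tr}(PK).$$

Eqs. (20) and (23) give $b\ge(1-\theta)\sqrt{\operatorname{tr}(I-X)}$. Since $L(\hat S-S)=(I-X)\mathcal E-XLS$,

$$\sqrt R\le a+\frac{\theta b}{1-\theta}\le\frac{\sqrt{a^2+b^2}}{1-\theta}\le\frac{1+\theta}{1-\theta}\sqrt{n+\kappa}.\qquad ■$$
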